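# A short proof of the Renegar–Shub theorem on Newton's method

Claude

*Autonomous unpublished manuscript*

We show that the Renegar–Shub theorem, on Newton's method for an analytic map near a point where Smale's quantity $\beta\gamma$ is small, follows from three substitutions into a single Taylor inequality.

*Key words:* Newton's method, point estimates, interior-point methods.

## 1. Introduction

This paper rests on the observation that, under the hypotheses of the theorem of Renegar and Shub [11, Theorem 2], the Newton map sends the ball of permitted starting points into itself. As a result, the theorem can be proved directly from Taylor's formula and the Neumann series.

Let $\mathscr X$ and $\mathscr Y$ be Banach spaces, and write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. Throughout, $\mathcal U\subseteq\mathscr X$ is open and $f:\mathcal U\to\mathscr Y$ is analytic: it has Fréchet derivatives of all orders and is the sum of its Taylor series near each point. We fix a point $\xi\in\mathcal U$ at which $Df$ is invertible. Following Smale [13], put

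$$\beta:=\|Df(\xi)^{-1}f(\xi)\|,\qquad \gamma:=\sup_{k\ge2}\left\|\frac1{k!}Df(\xi)^{-1}D^kf(\xi)\right\|^{1/(k-1)},$$

where multilinear maps carry the operator norm. We read $1/0$ as $\infty$. Wherever $Df(x)$ is invertible, the Newton map is

$$N(x):=x-Df(x)^{-1}f(x).$$

**Theorem 1** (Renegar and Shub [11]). *Let $\delta\ge0$ be such that*

$$\beta\le\tfrac12\delta\le 1/(40\gamma)\qquad\text{and}\qquad B(\xi,4\delta)\subseteq\mathcal U.$$

*For every $x^{(0)}\in\bar B(\xi,\delta)$, all the iterates $x^{(i+1)}:=N(x^{(i)})$ exist, and they converge to a zero $\xi'$ of $f$ with the following properties.*

(a) *$\|\xi'-\xi\|<\frac32\beta$ if $\beta>0$, and $\xi'=\xi$ if $\beta=0$.*

(b) *$f$ has no zero other than $\xi'$ in $B(\xi,4\delta)$.*

(c) *$\|x^{(i)}-\xi'\|\le\frac72(\frac12)^{2^i}\delta$ for all $i\ge0$.*

In [11], (a) is written $\xi'\in B(\xi,\frac32\beta)$. We separate the case $\beta=0$ only because that ball is then empty.

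Renegar and Shub use the theorem to derive $O(\sqrt m\,L)$ iteration bounds for interior methods in linear and convex quadratic programming, for problems with $m$ inequalities and input length $L$. Those applications need only the statement above, and we do not repeat them.

Section 2 contains the proof of Theorem 1. Renegar and Shub remarked that their hypotheses could be relaxed, but expected that this would lengthen their proof. In Section 3, a few changes to our argument give the following.

**Theorem 2.** *The conclusions of Theorem 1 hold whenever $\beta\le\frac12\delta\le1/(18\gamma)$ and $B(\xi,4\delta)\subseteq\mathcal U$. If the containment is weakened to $\bar B(\xi,\delta)\subseteq\mathcal U$, they hold with $\bar B(\xi,\delta)$ in place of $B(\xi,4\delta)$ in* (b).

Appendix A verifies the routine fact that the Taylor series at $\xi$ represents $f$ on the balls we use.

The proof in [11], modeled on Rheinboldt [12], applies a Kantorovich theorem of Deuflhard and Heindl [5] twice, first at $\xi$ and then at $x^{(0)}$. Three power series estimates are needed to check its hypotheses. Simplified proofs of the Kantorovich theorem have been given by Ortega [9], Ferreira and Svaiter [8], Ciarlet and Mardare [4], and Argyros and Ren [1]. These concern the sequence started at the point where the hypotheses are imposed, so the transfer from $\xi$ to $x^{(0)}$ would still be needed. We retain the first series estimate, (A.1) of [11], which is rederived as (2.1) below. We dispense with the other two and with the Kantorovich theorem.

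Other results cover a ball of starting points, with different constants. Blum et al. [3, Chapter 8] estimate how $\beta$ and $\gamma$ vary with the base point and then show that $N$ is a contraction. Ferreira and Svaiter [7] and Bittencourt and Ferreira [2] prove a majorant theorem at $\xi$ and then construct a second majorant at $x^{(0)}$. Another familiar route obtains a zero from the contraction $x\mapsto x-Df(\xi)^{-1}f(x)$ and then analyzes Newton's method around that zero. Our proof uses one base point and one iteration, and needs neither a majorant function nor a fixed point theorem.

The individual steps are classical. The closest treatment we know is [8], which uses the same normalization and evaluates the Taylor remainder at the next iterate (Lemma 7 there) and at a zero (Proposition 9 there). Controlling the step lengths through a uniform bound on $Df^{-1}$ is Mysovskikh's argument; see [10, Chapter 12]. Estimates of the form (2.4) occur in the study of perturbed Newton iterations, for instance in Dontchev and Rockafellar [6].

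Our contribution is the arrangement: by evaluating the remainder at $\xi$ first, we replace the family of regions tracked in [8] by one fixed ball. This exploits slack in the hypotheses of Theorem 1, and we do not claim to recover the sharp constant in Kantorovich's own theorem.

## 2. The three substitutions

In this section we prove Theorem 1.

If $\delta=0$, then $x^{(0)}=\xi$ is a zero and the sequence is constant. Otherwise, replace $f$ by

$$x\mapsto\delta^{-1}Df(\xi)^{-1}f(\xi+\delta x).$$

Zeros and Newton sequences correspond under $x\mapsto\xi+\delta x$, while $\beta$ and $\gamma$ become $\beta/\delta$ and $\gamma\delta$. We may therefore assume that

$$\xi=0,\qquad\delta=1,\qquad Df(0)=I,\qquad\beta=\|f(0)\|\le\tfrac12,\qquad\gamma\le\tfrac1{20}.$$

For $\|y\|<4$, differentiating the Taylor series at $0$ twice gives

$$\|D^2f(y)\|\le\sum_{k\ge2}k(k-1)\gamma^{k-1}\|y\|^{k-2}=\frac{2\gamma}{(1-\gamma\|y\|)^3}\le\tfrac{25}{128}<\tfrac15.\tag{2.1}$$

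Thus for $\|x\|\le1$ we have $\|Df(x)-I\|\le\frac15$. By the Neumann series, $Df(x)$ is invertible and

$$\|Df(x)^{-1}\|\le\tfrac54.\tag{2.2}$$

Since $f(x)+Df(x)(y-x)=Df(x)(y-N(x))$, Taylor's formula and (2.1) give

$$\|f(y)-Df(x)(y-N(x))\|\le\tfrac1{10}\|y-x\|^2\qquad(\|x\|\le1,\ \|y\|<4).\tag{2.3}$$

We make three choices of $y$ in (2.3).

*First, take $y=0$.* By (2.2), whenever $\|x\|\le1$,

$$\|N(x)\|\le\tfrac54\beta+\tfrac18\|x\|^2\le\tfrac34.\tag{2.4}$$

Hence all the iterates exist and lie in $\bar B(0,1)$.

*Second, take $x=x^{(i)}$ and $y=x^{(i+1)}$.* With $s_i:=\|x^{(i+1)}-x^{(i)}\|\le2$, we obtain $\|f(x^{(i+1)})\|\le\frac1{10}s_i^2$. By (2.2),

$$s_{i+1}\le\tfrac54\|f(x^{(i+1)})\|\le\tfrac18s_i^2\le\tfrac14s_i.$$

So the iterates form a Cauchy sequence and $f(x^{(i)})\to0$. Their limit $\xi'\in\bar B(0,1)$ is a zero of $f$. As $N(\xi')=\xi'$, (2.4) yields $\|\xi'\|\le\frac54\beta+\frac18\|\xi'\|$. Thus $\|\xi'\|\le\frac{10}7\beta$, which proves (a).

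*Third, take $x=x^{(i)}$ and let $y$ be any zero of $f$ in $B(0,4)$.* With $e_i:=\|x^{(i)}-y\|<5$, we obtain, again by (2.2),

$$e_{i+1}\le\tfrac18e_i^2\le\tfrac58e_i.$$

Hence $x^{(i)}\to y$, so $y=\xi'$, which proves (b). For this zero, (a) gives $e_0\le\frac74$, and induction on the quadratic inequality gives

$$e_i\le e_0(\tfrac18e_0)^{2^i-1}\le\tfrac74(\tfrac12)^{2^i-1}=\tfrac72(\tfrac12)^{2^i}.$$

This is (c). $\square$

## 3. The relaxed hypotheses

In this section we adapt the argument to prove Theorem 2. Dispose of $\delta=0$ and normalize as before, so that now $\beta\le\frac12$, $\gamma\le\frac19$ and $\bar B(0,1)\subseteq\mathcal U$.

On $\bar B(0,1)$, the series in (2.1) is at most $\frac29(\frac98)^3=\frac{81}{256}<\frac13$. For $x,y\in\bar B(0,1)$, the bounds (2.2) and (2.3) are therefore replaced by

$$\|Df(x)^{-1}\|\le\tfrac32,\qquad\|f(y)-Df(x)(y-N(x))\|\le\tfrac16\|y-x\|^2.\tag{3.1}$$

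The three substitutions, the last with $y$ any zero in $\bar B(0,1)$, give in turn

$$\|N(x)\|\le\tfrac32(\tfrac12+\tfrac16)=1,\qquad s_{i+1}\le\tfrac14s_i^2\le\tfrac12s_i,\qquad e_{i+1}\le\tfrac14e_i^2\le\tfrac12e_i.$$

As in Section 2, the iterates exist and converge to a zero $\xi'$, which is the only zero in $\bar B(0,1)$.

Taking $x=0$ and $y=\xi'$ in (3.1) shows that $\|\xi'\|\le\beta+\frac16\|\xi'\|$. Hence $\|\xi'\|\le\frac65\beta$, proving (a). It follows that $e_0\le\frac74$, and so

$$e_i\le e_0(\tfrac14e_0)^{2^i-1}\le\tfrac72(\tfrac12)^{2^i},$$

proving (c).

Finally, suppose that $B(0,4)\subseteq\mathcal U$, and let $r:=\|y\|$ satisfy $1<r<4$. The Taylor series at $0$ gives

$$\|f(y)\|\ge r-\tfrac12-\frac{r^2}{9-r}\ge r-\tfrac12-\tfrac15r^2=\tfrac3{10}+\tfrac15(r-1)(4-r)>0.$$

So $B(0,4)$ contains no further zero, proving (b). $\square$

## Appendix A

Here we justify the use of the Taylor series, in the normalized setting of Sections 2 and 3. Put

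$$p(y):=\sum_{k\ge0}\frac1{k!}D^kf(0)y^k.$$

Since $\|D^kf(0)\|/k!\le\gamma^{k-1}$ for $k\ge2$, this series and its termwise derivatives converge uniformly on each ball $\bar B(0,r)$ with $\gamma r<1$. Hence $p$ may be differentiated term by term on $B(0,1/\gamma)$.

Let $\mathcal V$ be the set of $y\in B(0,1/\gamma)$ for which the segment from $0$ to $y$ lies in $\mathcal U$. This set is open, because segments are compact and $\mathcal U$ is open. It contains each ball on which we used the series.

For $y\in\mathcal V$, the function $t\mapsto f(ty)-p(ty)$ is analytic on an open interval containing $[0,1]$ and vanishes near $t=0$. Compose it with any continuous linear functional. By the one-variable identity theorem, the composite vanishes at $t=1$. Thus $f=p$ on $\mathcal V$.
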